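# On the Non-Convergence of Nearly Greedy Gaussianization

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Gaussianization learns a density by repeatedly finding non-Gaussian marginals and normalizing them. Its classical guarantee is that the latent distribution converges weakly to the standard normal. This holds whenever each layer achieves a fixed fraction of the best available loss improvement. It has been open whether such training also drives the KL divergence to zero. We show that it need not. In every dimension $d\ge7$ we construct a target and smooth layers that each achieve at least 99% of the optimal improvement, with the fraction tending to one. The latent distribution converges weakly, but the generated distribution converges to a limit at total variation distance at least 0.99 from the target. The construction uses one-dimensional layers to stir the data while all one-dimensional marginals stay almost Gaussian. The case of exactly optimal layers remains open.

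## 1. Introduction

Gaussianization is one of the oldest ways to build a normalizing flow (Friedman, 1987; Chen & Gopinath, 2000). Each layer chooses a basis and maps the marginals in that basis to the standard normal. Training needs no backpropagation. The method is used for generative modeling (Laparra et al., 2011; Dai & Seljak, 2021) and for estimating information-theoretic quantities (Laparra et al., 2020).

Its justification is that the loss is nonnegative, so the improvements of successive layers have a finite sum. If every layer is close to the best available one, all marginals must therefore become Gaussian.

This concerns the latent codes. Applications need the learned density, or at least the generated samples, to converge. Draxler et al. (2023) point out that no convergence guarantee in KL divergence is known. We show that nearly optimal layers cannot provide one.

Our contributions are:

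- We construct runs whose layers are arbitrarily close to optimal and whose generated distribution converges to a wrong limit (Theorem 4.1).
- We show that the summed loss improvements, which serve as an estimate of negentropy, can be arbitrarily small while the true loss is arbitrarily large (Corollary 4.2).
- We give a mechanism by which layers with square-summable sizes mix a distribution indefinitely, almost without affecting its marginals (Section 4.1).

## 2. Related Work

Huber (1985) showed that greedy projection pursuit drives the largest marginal KL divergence to zero. Chen & Gopinath (2000) obtained weak convergence of the latent distribution for Gaussianization, and Meng et al. (2020) extended this to a parametric family of layers. Draxler et al. (2023) derive KL rates for Gaussian input.

| | Input | Latent distribution | Generated distribution |
|---|---|---|---|
| Chen & Gopinath; Meng et al. | general | converges weakly | no KL guarantee |
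| Draxler et al. (2023) | Gaussian | KL rate at small loss | same rate |
| Theorem 4.1 | a target with finite $\chi^2$ | converges weakly | converges to a wrong limit |

*Table 1. Weak convergence of the latent distribution does not transfer to the generated distribution.*

Related methods rest on the same summation argument. Chen & Liu (2025) prove that the loss improvement vanishes for a variational form of Gaussianization. Brennan et al. (2020) state weak convergence of the generated distribution for exactly fitted low-rank layers. Our layers are inexact, so we do not contradict their statement. We do show that such a statement cannot follow from vanishing marginal divergences alone.

For projection pursuit *regression*, Jones (1987) upgraded weak convergence to strong convergence, and this survives inexact steps (Gribonval & Nielsen, 2001). Our theorem shows that the corresponding robust statement fails for Gaussianization.

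The proof combines several known tools. Commutators of gradient fields can produce incompressible motion, as in the geometry of Otto (2001). High-order commutator formulas are classical; see Childs & Wiebe (2013). Sine shears with random phases are the mixing model of Pierrehumbert (1994). The last step is a Riesz product construction (Zygmund, 1959).

## 3. Background

**Relative densities.** Let $\gamma$ be the standard normal distribution on $\mathbb R^d$. We describe a distribution by its density $\rho$ relative to $\gamma$, and take norms in $L^p(\gamma)$. The loss is $\mathcal L(\rho)=\int\rho\log\rho\,d\gamma$. For an orientation-preserving diffeomorphism $G$, put
$$J_G(z)=\det G'(z)\,e^{(|z|^2-|G(z)|^2)/2},\qquad G^*\rho=J_G\cdot(\rho\circ G).$$
If $G(Z)$ has relative density $\rho$, then $Z$ has relative density $G^*\rho$. The operator $G^*$ is an isometry of $L^1$, and
$$\mathcal L(G^*\rho)-\mathcal L(\rho)=\int G^*\rho\,\log J_G\,d\gamma. \tag{1}$$

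**Gaussianization layers** apply an increasing diffeomorphism to each coordinate in some orthonormal basis. A *ridge layer* changes only one coordinate:
$$G(z)=z+\psi(\theta\cdot z)\,\theta,\qquad |\theta|=1.$$
A *run* consists of layers $L_n$ and latent densities with $\rho_{n-1}=L_n^*\rho_n$. Its target is $p=\rho_0\gamma$. Its generated distribution $q_n$ is the image of $\gamma$ under $(L_n\circ\dots\circ L_1)^{-1}$, and $\mathrm{KL}(p\|q_n)=\mathcal L(\rho_n)$.

**Loss improvement.** Let $P_\theta$ be conditional expectation given $\theta\cdot z$ under $\gamma$. Thus $P_\theta\rho$ is the relative density of a marginal. By (1), no layer improves the loss by more than
$$\Delta(\rho)=\sup_{\theta_1,\dots,\theta_d\text{ orthonormal}}\ \sum_{i=1}^d\mathcal L(P_{\theta_i}\rho).$$

**Definition 3.1.** For $0<\tau\le1$, a run is *$\tau$-greedy* if $\mathcal L(\rho_{n-1})-\mathcal L(\rho_n)\ge\tau\Delta(\rho_{n-1})$ for every $n$.

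If a $\tau$-greedy run has finite initial loss, then $\sum_n\Delta(\rho_n)\le\mathcal L(\rho_0)/\tau$. Pinsker's inequality and the Cramér–Wold theorem give $\rho_n\gamma\to\gamma$ weakly. This is Huber's argument; Draxler et al. (2024) formulate it in terms of loss improvement for coupling blocks.

## 4. Non-Convergence of Nearly Greedy Gaussianization

**Theorem 4.1.** *Let $d\ge7$ and $0<\delta<1/2$. There are a target $p$ with $\chi^2(p\|\gamma)<\infty$ and a run of smooth ridge layers such that:*

1. *The run is $(1-\delta)$-greedy, and the ratio of achieved to optimal improvement tends to one.*
2. *The improvements sum to at most $\delta$.*
3. *The distributions $q_n$ converge in total variation to some $q_\infty$ with $\mathrm{TV}(p,q_\infty)\ge1-\delta$.*

In particular, $q_n$ does not converge to $p$ even weakly. Each layer changes one coordinate but is compared with all Gaussianization layers. The theorem therefore covers both the single-direction and the full-rotation versions of the method.

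The Bretagnolle–Huber inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ and monotonicity of the loss give:

**Corollary 4.2.** *In this run, $\mathrm{KL}(p\|q_n)\ge\log\frac1{2\delta}$ for all $n\ge0$, although all improvements together are at most $\delta$.*

We explain the two steps of the proof here. The appendices contain the complete arguments.

### 4.1 Quiet Runs

Define the *visibility* of a function by
$$[f]=\sup_{|\theta|=1}\|P_\theta f\|_2.$$
We first drop the requirement that layers improve the loss. We ask only that the layers be small and that the latent densities have small visibility.

**Proposition 4.3.** *Let $d\ge7$ and $\delta,\delta'>0$. There are smooth ridge layers $G_n$ with profiles $\psi_n$, numbers $\varepsilon_n>0$, and relative probability densities $\rho_n,g_n\le Ce^{|z|}$ such that*
$$\rho_{n-1}=G_n^*\rho_n,\qquad g_{n-1}=G_n^*g_n,$$
$$\|\psi_n\|_\infty+\|\psi_n'\|_\infty\le\varepsilon_n,\qquad[\rho_{n-1}-1]\le\varepsilon_n,\qquad\sum_n\varepsilon_n^2\le\delta',$$
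$$\|g_n-1\|_1\to0,\qquad\|\rho_0-g_0\|_1\ge2-\delta.$$

The difference $\rho_n-g_n$ keeps its $L^1$ norm, so it must be stirred to ever finer scales.

A commutator of ridge layers of size $s$ produces an incompressible motion of size $s^2$. It also adds about $s^2$ to $\sum\varepsilon_n^2$, which limits the total motion. Splitting the layers into smaller pieces does not help, because the intermediate densities still have visibility $s$.

We remove this visibility by dividing the data into finely interleaved classes. One class performs the commutator. The other classes carry auxiliary density waves, whose phases we adjust to cancel what the marginals would see. At high frequency these adjustments need only tiny displacements. Reversing the sequence restores the auxiliary waves exactly, so they can be reused. For small $r$, this yields shears of strength $1/r$ at a cost of $O(r^2)$ (Appendix B). Appendix C iterates the construction.

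### 4.2 From Quiet to Nearly Greedy Runs

We next give layer $n$ something useful to do. We insert into the target a very fast oscillation of amplitude $a_n\gg\varepsilon_n$, and let the layer remove it. This improves the loss by about $a_n^2/4$.

At earlier times the oscillation has curved level sets and is almost invisible. At time $n$ it is the dominant visible feature, so removing it is nearly optimal. The added displacement is too small to disturb the quiet run. Appendix D proves this.

**Limitations.** We do not settle the case $\tau=1$, or the case where every selected marginal is normalized exactly. The errors in our layers are a vanishing fraction of their improvements, but they are chosen adversarially. The theorem does not cover random rotations or $d\le6$, and we do not claim that the target is smooth.

## 5. Conclusion

Nearly optimal layers guarantee Gaussian marginals in the latent space, but they do not guarantee that the model learns the data. A convergence theorem for Gaussianization needs a further ingredient, such as exact layers, random rotations, regularity of the target, or control of the composed map.

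## References

- Brennan, Bigoni, Zahm, Spantini, Marzouk. Greedy inference with structure-exploiting lazy maps. NeurIPS, 2020.
- Chen, Gopinath. Gaussianization. NeurIPS, 2000.
- Chen, Liu. Rotated mean-field variational inference and iterative Gaussianization. arXiv:2510.07732, 2025.
- Childs, Wiebe. Product formulas for exponentials of commutators. J. Math. Phys., 2013.
- Dai, Seljak. Sliced iterative normalizing flows. ICML, 2021.
- Draxler, Kühmichel, Rousselot, Müller, Schnörr, Köthe. On the convergence rate of Gaussianization with random rotations. ICML, 2023.
- Draxler, Wahl, Schnörr, Köthe. On the universality of volume-preserving and coupling-based normalizing flows. ICML, 2024.
- Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. Z. Wahrsch. Verw. Gebiete, 1966.
- Friedman. Exploratory projection pursuit. JASA, 1987.
- Gribonval, Nielsen. Approximate weak greedy algorithms. Adv. Comput. Math., 2001.
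- Huber. Projection pursuit. Ann. Statist., 1985.
- Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. Ann. Statist., 1987.
- Laparra, Camps-Valls, Malo. Iterative Gaussianization: from ICA to random rotations. IEEE Trans. Neural Netw., 2011.
- Laparra, Johnson, Camps-Valls, Santos-Rodríguez, Malo. Information theory measures via multidimensional Gaussianization. arXiv:2010.03807, 2020.
- Meng, Song, Song, Ermon. Gaussianization flows. AISTATS, 2020.
- Otto. The geometry of dissipative evolution equations: the porous medium equation. Comm. PDE, 2001.
- Pierrehumbert. Tracer microstructure in the large-eddy dominated regime. Chaos Solitons Fractals, 1994.
- Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.

## A. Visibility of Oscillations

**Lemma A.1.** *Let $e$ be a unit vector, let $\lambda\ne0$, and let $k\ne0$ make an angle of at least $30^\circ$ with the line $\mathbb Re$. Then*
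$$\big[e^{i(\lambda(e\cdot z)^2+k\cdot z)}\big]^2\le C\,(|\lambda|^{-1}+|k|^{-1}).$$

*Proof.* Given $\theta$, write $e=c\theta+b\theta'$ with $\theta'\perp\theta$ a unit vector and $b\ge0$. Write $k=k_0\theta+k_1\theta'+k_\perp$. For standard normal $t$,
$$|\mathbb E e^{i(\alpha t^2+\beta t)}|^2=(1+4\alpha^2)^{-1/2}e^{-\beta^2/(1+4\alpha^2)}.$$
Apply this with $\alpha=\lambda b^2$ and $\beta=2\lambda bcs+k_1$, and average over $s=\theta\cdot z$. The squared norm of the conditional expectation is
$$\Lambda^{-1/2}e^{-k_1^2/\Lambda-|k_\perp|^2},\qquad\Lambda=1+4\lambda^2b^4+8\lambda^2b^2c^2\ge1+4\lambda^2b^2.$$
If $b\ge1/4$, this is at most $2/|\lambda|$. Otherwise $k$ makes an angle of at least $15^\circ$ with $\mathbb R\theta$. The expression is then at most $\Lambda^{-1/2}e^{-|k|^2/(16\Lambda)}\le C/|k|$. ∎

**Lemma A.2.** *Let $f\in L^2$, let $S$ be smooth, and let $V$ be a compact set of unit vectors. Suppose that $\{z:\nabla S(z)\in\mathbb R\theta\}$ is null for each $\theta\in V$. Then $\sup_{\theta\in V}\|P_\theta(fe^{i\nu S})\|_2\to0$ as $\nu\to\infty$.*

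*Proof.* Fix $\theta_0\in V$. Approximate $f$ in $L^2$ by a smooth function whose compact support avoids the closed null set $\{\nabla S\in\mathbb R\theta_0\}$. On this support, the component of $\nabla S$ orthogonal to $\theta$ is bounded below for all $\theta$ near $\theta_0$. Integration by parts within the hyperplanes $\theta\cdot z=s$ gives a uniform bound $O(1/\nu)$. Each $P_\theta$ is a contraction, and finitely many such neighborhoods cover $V$. ∎

## B. Stirring on a Torus

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $v=(1,\sqrt2)$. In this appendix, $|k|=|k_1|+|k_2|$ for $k\in\mathbb Z^2$.

A *state* is a smooth positive function $\sigma(u,\xi)$ on $\mathbb T\times\mathbb T^2$ whose average over $\xi$ is one for each label $u$. Its average over $u$ is $\bar\sigma(\xi)$. A *move* fixes $u$ and acts on $\xi\in\mathbb R^2$ in one of two ways:

- A *wave* of amplitude $|\alpha|$ and frequency $k\ne0$ is the time-one flow of the field $\alpha k\sin(k\cdot\xi+\phi)$.
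- A *shift* is a map $\xi\mapsto\xi+b(u)v$ with smooth $b$.

A *shear* of strength $t$ is the map $\xi\mapsto\xi+t\sin(2\xi_2+\phi)e_1$, or the same map with the coordinates exchanged.

**Lemma B.1.** *Fix positive integers $B,D$. There is a constant $C$ with the following property. Let $1/r$ be a sufficiently large integer, let $0<w\le r$, and let $\Sigma$ be a composition of $D$ shears of strength $1/r$. Then there are moves $M_1,\dots,M_N$ with $N\le Cr^{-14}$, states $\sigma_0,\dots,\sigma_N$ with $\sigma_0=\sigma_N=1$, and a union $\Theta\subset\mathbb T$ of at most $C$ arcs of length $w$, such that:*

*(i) Waves have $|k|\le8$ and amplitude at most $r^2$. Shifts have $|b|\le C$ and $|b'|\le C/w$, with $b'=0$ outside $\Theta$. States satisfy $|\sigma_n-1|\le Cr^2$ and $\|\sigma_n\|_{C^2}\le Cw^{-2}$.*

*(ii) For all but $C$ indices $n$, we have $|\bar\sigma_{n-1}-1|\le Cr^8$, and $M_n$ is a shift or a wave of amplitude at most $r^8$.*

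*(iii) $\sum_n\sup|\log\sigma_{n-1}-\log(\sigma_n\circ M_n)-\log\det\partial_\xi M_n|\le r^B$.*

*(iv) For $u\notin\Theta$, the map $M_N\circ\dots\circ M_1$ is uniformly within $r^B$ of $\Sigma$.*

*Proof.* Let $I$ be a half circle. We construct a sequence that approximates $\Sigma$ for $u\in I\setminus\Theta$ and is exactly the identity for $u\notin I$. Running it for both half circles proves the lemma.

**Step 1: a commutator formula.** Let $U_k=k\sin(k\cdot\xi)$ and $U_k'=k\cos(k\cdot\xi)$. Direct computation of the Lie brackets gives
$$[U_k,U_l]+[U_k',U_l']=(k\cdot l)(k+l)\sin((k-l)\cdot\xi).$$
For $k=(2,1)$ and $l=(2,-1)$, this equals $12\sin(2\xi_2)e_1$. Translating or exchanging coordinates gives every shear field $X$ of strength one.

The free nilpotent Lie group of any step $q$ is generated by the one-parameter subgroups of its generators. So the exponential of a multiple of this sum of brackets is a finite word in those subgroups. Substitute the four fields, each multiplied by $s$. This gives a product of waves whose Taylor expansion in $s$ agrees with that of the flow $\exp(s^2X/2)$ through order $q$.

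Take $s=r^5$. For any fixed $B'$, we obtain a product $\Gamma$ of $O(1)$ waves, with $|k|=3$ and amplitudes $O(r^5)$, such that
$$\Gamma=\exp(r^{10}X/2)+O(r^{B'})\quad\text{in }C^1. \tag{2}$$
Split these waves into $O(r^{-3})$ *pieces* of amplitude at most $r^8$.

**Step 2: loading auxiliary waves.** Choose one representative $k$ from each pair $\pm k$ with $0<|k|\le8$. Divide $\mathbb T\setminus I$ into equal arcs indexed by $(k,j)$, with $j=1,2,3$. Let $\mu$ be their normalized length.

Choose smooth functions $\chi_{kj}$ and $\chi_I$ with values in $[0,1]$, supported in the respective arcs. They equal one except within distance $w$ of the endpoints, and their $m$th derivatives are $O(w^{-m})$. These end regions form $\Theta$.

For each $(k,j)$, perform four moves:

1. the wave with field $-r^{|k|+1}U_k/(2k\cdot k)$;
2. the shift $b=\pi\chi_{kj}/(k\cdot v)$;
3. the inverse wave;
4. the inverse shift.

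Outside the arc, these moves compose to the identity. Where $\chi_{kj}=1$, the shift reverses the sign of the field, so they compose to the wave applied twice.

We estimate states on complex str$\text{ips}$ $|\operatorname{Im}\xi_a|\le\log(1/r)+O(1)$, shrinking the additive constant when composing maps. On such a strip, a wave field of amplitude $\alpha$ and its derivatives are $O(\alpha r^{-|k|})$. The loading fields are therefore $O(r)$.

Push the uniform state forward and expand to first order. Where $\chi_{kj}=1$, the result is
$$1+r^{|k|+1}\cos(k\cdot\xi)+O(r^2)$$
on the strip. It is $1+O(r)$ for $u\in\Theta$, and exactly one for $u\in I$.

**Step 3: balancing.** Apply the pieces of $\Gamma$ in order. Before the first piece and after every piece, apply a shift that makes the accumulated shift equal to
$$b(u)=\sum_{k,j}\beta_{kj}\,\chi_{kj}(u)/(k\cdot v),\qquad\beta_{kj}\in[0,2\pi].$$
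Define the states by push-forward. We claim that the phases $\beta$ can always be chosen so that $\bar\sigma=1+O(r^8)$.

Conjugation by a real translation does not affect the strip estimates. All pieces together have size $O(r^5r^{-3})=O(r^2)$ on the strip. Hence, whatever phases were used earlier,
$$\bar\sigma=1+\mu\sum_{k,j}r^{|k|+1}\cos(k\cdot\xi-\beta_{kj})+O(r^2)$$
on $|\operatorname{Im}\xi_a|\le\log(1/r)$. The labels in $\Theta$ contribute $O(wr)$ to the remainder.

By Cauchy's estimate, the $k$th Fourier coefficient of the remainder is $O(r^{|k|+2})$. The coefficients of $\bar\sigma$ with $0<|k|\le8$ thus vanish exactly when
$$e^{-i\beta_{k1}}+e^{-i\beta_{k2}}+e^{-i\beta_{k3}}=R_k(\beta)\quad\text{for all these }k,$$
for certain continuous functions $R_k=O(r)$.

Fix $\beta_{k3}=0$. The left side vanishes at $(\beta_{k1},\beta_{k2})=(2\pi/3,4\pi/3)$ and is locally invertible there as a map to $\mathbb C$. Brouwer's theorem gives a simultaneous solution for small $r$. The remaining nonconstant coefficients sum to $O(r^8)$, which proves the claim.

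A piece acts identically on all labels. So $\bar\sigma=1+O(r^8)$ also holds directly after each piece.

**Step 4: closing the cycle.** Let $\mathsf A$ be the loading sequence together with the first balancing shift. Let $\mathsf W$ be the remaining moves of Step 3. Choose a constant $b_0$ such that translation by $b_0v$ changes $X$ to $-X$, and let $\mathsf T$ be the shift $b_0\chi_I$. One *cycle* is
$$\mathsf T^{-1}\circ\mathsf W^{-1}\circ\mathsf T\circ\mathsf W.$$
For $u\notin I$ it is exactly the identity. Where $\chi_I=1$, equation (2) shows that it equals $\exp(r^{10}X)+O(r^{B'})$.

We leave the state unchanged during $\mathsf T^{\pm1}$, and retrace the states of $\mathsf W$ during $\mathsf W^{-1}$. Only $\mathsf T$ contributes to the sum in (iii). Its contribution is $O(r^{B'})$: since $X$ is divergence free, (2) shows that the state on $I$ is $1+O(r^{B'})$ at that moment.

Run $\mathsf A$, then $r^{-11}$ cycles for each of the $D$ shears, then $\mathsf A^{-1}$. This takes $O(r^{-14})$ moves. The sum in (iii) is $O(r^{B'-11})$. The ideal partial compositions are $O(r^{-D})$-Lipschitz, so the error in (iv) is $O(r^{B'-11-D})$. Choose $B'=B+D+12$.

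Only $\mathsf A^{\pm1}$ can violate (ii). Finally, every state is a translate of the push-forward of 1 under waves of total amplitude $O(r^2)$. The translation and the phases depend on $u$ through bounded multiples of the cutoffs. This gives (i). ∎

## C. Proof of Proposition 4.3

### C.1 Coordinates and Parameters

Write the first seven coordinates as $(x_1,x_2,y_0,\dots,y_4)$. Further coordinates are unused. Define the unit linear forms
$$\eta_0=\frac{v\cdot x+y_0}{2},\qquad\eta_j=\frac{x_1+y_j}{\sqrt2}\quad(1\le j\le4),$$
and put $\eta=(\eta_1,\dots,\eta_4)$.

Stage $i$ has parameter $r=r_i$, where $r_{i+1}=r_i^4$ and $1/r_1$ is a large integer. We omit the stage index when it is clear. Set
$$\kappa=r^{-1280},\qquad K=\kappa^{10},\qquad R=\kappa^{1/2},\qquad w=\kappa^{-1/10}.$$
Define the fixed integers $D$ and $B$ by $r^{-D}=\kappa^{46}$ and $r^B=\kappa^{-64}$. Constants may depend on $d$ and $\delta$, but not on $i$ or $r_1$.

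Let $\omega$ be smooth, with $\omega(s)=s^2$ for $|s|\le R$, $|\omega|\le CR^2$ and $|\omega'|\le CR$. Odd stages use the index pair $\{j,j'\}=\{1,2\}$, and even stages use $\{3,4\}$. The *mask* of stage $i$ is
$$b_i(\eta)=\big(\omega(\eta_j)+\omega(\eta_{j'})\big)/K.$$

### C.2 Moving a Function to Finer Scales

Fix $\beta\ge1$ and a Lipschitz function $\varphi:\mathbb T\to[-1,\beta]$ with mean zero and mean absolute value greater than $2-\delta$.

Call $h:\mathbb T^2\times\mathbb R^4\to[-1,\beta]$ *$\kappa$-admissible* if:

- $h$ is $\kappa^{16}$-Lipschitz in $x$ and $\kappa^2$-Lipschitz in $\eta$;
- $h=\partial_{x_1}Q$ for a periodic $Q$ with $|Q|\le C\kappa^{-14}$ and $\operatorname{Lip}_\eta Q\le C\kappa^{-12}$.

The function $h_1=\varphi(\kappa_1^{14}x_1)$ is $\kappa_1$-admissible. Given an admissible $h_i$, define
$$f_i(x,\eta)=h_i(x-b_i(\eta)e_1,\eta).$$
Then $\operatorname{Lip}_\eta f_i\le C\kappa^{13/2}$.

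**Lemma C.1.** *There are a composition $\Sigma$ of $D$ shears of strength $1/r$ and a $\kappa^4$-admissible function $h_{i+1}$ such that*
$$\|h_{i+1}-\hat h\|_{L^2(\gamma)}\le C\kappa^{-1/4},\qquad\text{where }\hat h(x,\eta)=f_i\big(\Sigma^{-1}(Kx)/K,\eta\big).$$

*Proof.* Alternate the two shear directions, starting with $e_1$, and use independent uniform phases. Fix $\eta$ for now.

The first shear multiplies $e^{ik\cdot x}$ by $\exp(-i\zeta\sin(2Kx_2+\phi))$, where $\zeta=k_1/(rK)$. Averaging over $\phi$ removes all cross terms from the squared Fourier coefficients. The expected power spectrum therefore follows a Markov chain. Its step is $k_2\mapsto k_2+2Km$, where $m$ has probabilities $\mathsf J_m(\zeta)^2$ and $\mathsf J_m$ is the Bessel function. The other shear exchanges the coordinates.

The characteristic function of $m$ is $\mathsf J_0(2\zeta\sin(t/2))$, and $|\mathsf J_0(s)|\le|s|^{-1/2}$. Esseen's inequality (1966) states that an interval of length $l$ has probability at most $Cl\int_{|t|\le1/l}|\mathbb Ee^{itm}|\,dt$. It gives
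$$\Pr(|k_2+2Km|\le a)\le C(ra/|k_1|)^{1/2}\qquad(a\ge K).$$

Let $a_0=|k_1|$, and let $a_j$ be the modulus of the coordinate updated in step $j$. Integrating this bound and iterating yields
$$\mathbb E\big[\mathbf 1\{a_0,\dots,a_{j-1}\ge K\}\max(a_j,K)^{-1/4}\big]\le C(r^j/a_0)^{1/4}\qquad(j\le D).$$
Suppose $a_0\ge\kappa^{13}$. Then some $a_j$ falls below $K$ with probability at most $C\kappa^{-3/4}$. The probability that none does and $a_D\le\kappa^{57}$ is at most $C\kappa^{-1/2}$.

By the bound on $Q$, the initial energy in $|k_1|<\kappa^{13}$ is at most $C\kappa^{-2}$. Since $D$ is even, the last step updates $k_1$. We can thus fix phases for which the energy of $\hat h$ in $|k_1|\le\kappa^{57}$, averaged over the Gaussian law of $\eta$, is at most $C\kappa^{-1/2}$.

Now let $\pi_l(x_1)$ be the partition of unity by hat functions with spacing $\ell=2\pi\kappa^{-56}$. Define
$$m_l(x_2,\eta)=\frac1\ell\int\pi_l\hat h\,dx_1,\qquad h_{i+1}=\sum_l\pi_l\,\frac{\hat h-m_l}{1+|m_l|}.$$
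Each fraction lies in $[-1,\beta]$, and hence so does $h_{i+1}$. Each summand has zero integral in $x_1$ and support of length $2\ell$. Adding their compactly supported primitives gives a periodic $Q$ with $|Q|\le C\ell$ and $\operatorname{Lip}_\eta Q\le C\ell\kappa^{13/2}$. Also, $\operatorname{Lip}_xh_{i+1}\le C\kappa^{62}$ and $\operatorname{Lip}_\eta h_{i+1}\le C\kappa^{13/2}$. So $h_{i+1}$ is $\kappa^4$-admissible.

Finally, $|h_{i+1}-\hat h|\le C\sum_l\pi_l|m_l|$. Take the mean square over the torus and over $\eta$. The frequencies $|k_1|\le\kappa^{57}$ contribute $O(\kappa^{-1/2})$. By one integration by parts, the others contribute $O((\kappa^{57}\ell)^{-2})=O(\kappa^{-2})$. Under $\gamma$, the conditional law of $x\bmod2\pi$ given $\eta$ has a uniformly bounded density. The stated bound follows. ∎

### C.3 The Layers

Stage $i$ first performs the moves of Lemma B.1 for this $\Sigma$, using
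$$\xi=Kx,\qquad u=\kappa\,\omega(\eta_0)\bmod2\pi.$$
A wave $M$ becomes the ridge layer $x\mapsto M(Kx)/K$. A shift $b$ becomes the ridge layer
$$z\mapsto z+\tfrac2K\,b(u)\,\nabla\eta_0,$$
which adds $b(u)v$ to $\xi$.

The stage ends with two *mask layers*. With the parameters and index pair of stage $i+1$, these are
$$z\mapsto z+\tfrac{\sqrt2}K\,\omega(\eta_j)\,\nabla\eta_j$$
and its counterpart for $j'$.

Let $n_i$ be the time at which stage $i$ begins, with $n_1=0$. The displacements in a stage sum to at most $\kappa^{-9}$. Shift and mask profiles have $C^1$ norm $O(\kappa^{-8})$. A wave profile has $C^1$ norm at most a constant times its amplitude.

Let $E_n(z)$ be the current state evaluated at $(u(z),Kx)$, and put $E_n=1$ during mask layers. A wave or shift layer changes $u$ by $O(\kappa^{-17/2})$. By parts (i) and (iii) of Lemma B.1, the errors
$$\sup|\log E_{n-1}-\log(E_n\circ G_n)-\log\det G_n'|$$
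sum to $O(\kappa^{-7})$ over the stage.

Moreover, $E_n\to1$ uniformly. Telescoping the determinants and using the displacement bound shows that
$$g_n:=\lim_{N\to\infty}G_{n+1}^*\cdots G_N^*1=E_n\exp\big(O(\kappa^{-7}(1+|z|))\big) \tag{3}$$
for $n_i\le n<n_{i+1}$. The convergence is pointwise and dominated by $Ce^{|z|}$. Hence the $g_n$ are relative probability densities, $g_{n-1}=G_n^*g_n$, and $g_n\to1$ in $L^2$.

To bound their visibility, expand a state as $\sum c_{mk}e^{i(mu+k\cdot\xi)}$. By Cauchy–Schwarz in three variables, its $C^2$ bound gives $\sum|c_{mk}|\le Cw^{-2}$. The terms with $m=0$ sum to $\bar\sigma$. Those with $m\ne0$ and $k=0$ vanish.

For the remaining terms, replace $\omega(\eta_0)$ by $\eta_0^2$, at an $L^2$ cost of $O(e^{-R^2/4})$. The vector $\nabla\eta_0$ makes an angle of $30^\circ$ with the $x$-plane, so Lemma A.1 applies. We obtain
$$[g_n-1]\le\|\bar\sigma-1\|_\infty+C\kappa^{-3/10}. \tag{4}$$

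### C.4 The Part That Is Never Learned

Let $Z_0$ have relative density $g_0$, and put $Z_n=G_n(Z_{n-1})$. Define $Y_i=f_i(x(Z_{n_i}),\eta(Z_{n_i}))$. We claim that
$$(\mathbb E|Y_{i+1}-Y_i|^4)^{1/4}\le C\kappa^{-1/160}=Cr^8. \tag{5}$$

The density of $\eta_0^2$ is decreasing, with an inverse square root singularity at zero. So the event that $u$ lies within distance $w$ of $\Theta$ has Gaussian measure $O(w^{1/2})$. Since $\|g_n\|_2\le C$, its probability at time $n_i$ is $O(w^{1/4})=O(\kappa^{-1/40})$.

Outside this event, the label stays in one component of $\mathbb T\setminus\Theta$ throughout the waves and shifts. All shift functions are constant there, so $Kx$ follows the torus moves exactly.

Let $Z'$ be the position just before the mask layers. We have $\operatorname{Lip}_x\hat h\le C\kappa^{62}$ and $\operatorname{Lip}_\eta\hat h\le C\kappa^{13/2}$. Part (iv) of Lemma B.1 and the displacement bound therefore give
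$$Y_i=\hat h(x(Z'),\eta(Z'))+O(\kappa^{-2}).$$
By Lemma C.1, boundedness and Cauchy–Schwarz, replacing $\hat h$ by $h_{i+1}$ causes an error with fourth moment $O(\kappa^{-1/4})$.

The mask layers change $\eta$ by $O(\kappa_{i+1}^{-9})$. They increase $x_1$ by $b_{i+1}(\eta(Z_{n_{i+1}}))+O(\kappa_{i+1}^{-18})$. Admissibility gives
$$Y_{i+1}=h_{i+1}(x(Z'),\eta(Z'))+O(\kappa_{i+1}^{-2}).$$
This proves (5).

Thus $Y_i$ converges in $L^4$ to some $Y\in[-1,\beta]$. The layers are invertible, so $Y=H_n(Z_n)$ for functions $H_n$. Define
$$\rho_n=g_n(1+H_n).$$
Then $0\le\rho_n\le Ce^{|z|}$ and $\rho_{n-1}=G_n^*\rho_n$.

### C.5 Its Visibility

Fix $n_i\le n<n_{i+1}$, and let $\{j,j'\}$ be the index pair of stage $i$. No layer of this stage reads or changes $y_j,y_{j'}$. Hence $x(Z_{n_i})=\Xi(Z_n)$ for a function $\Xi$ that does not depend on these two coordinates. The same holds for $E_n$.

Put $F(z)=f_i(\Xi(z),\eta(z))$. By (5) and the displacement bound, $Y-F(Z_n)$ has $L^4$ norm $O(r^8)$. Hölder's inequality gives
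$$\|g_n(H_n-F)\|_2\le\|g_n\|_3^{3/4}\,(\mathbb E|Y-F(Z_n)|^4)^{1/4}.$$
Together with (3), this yields $\|g_nH_n-E_nF\|_2\le Cr^8$.

Given $\theta$, choose a unit vector $a\perp\theta$ in the $(y_j,y_{j'})$-plane. The operator $P_\theta$ factors through Gaussian averaging along the lines $z_\perp+ta$. On each such line, $E_n$ and $\Xi$ are constant.

When $|z_\perp|,|t|\le R/2$, the mask along the line equals $(t-t_0)^2/(2K)$ plus a constant. Let $q(t)=Q(\Xi-b_ie_1,\eta)$, where $Q$ is the primitive of $h_i$. Then $|q|\le C\kappa^{-14}$, and for almost every such $t$,
$$F=-\frac K{t-t_0}\big(q'(t)+O(\kappa^{-12})\big).$$

Discard the interval $|t-t_0|<1/\kappa$, at a cost of $O(1/\kappa)$. On the rest, the error term contributes $O(1/\kappa)$. Integrating $q'$ by parts against the Gaussian weight contributes $O(K\kappa^{-14}\kappa^2)=O(\kappa^{-2})$. The Gaussian tails beyond $R/2$ are smaller still. Therefore
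$$[E_nF]\le C/\kappa,\qquad[g_nH_n]\le Cr^8.$$

Combine this with (4) and Lemma B.1. We may take $\varepsilon_n=Cr_i^8$ in stage $i$, except at $O(1)$ indices where we take $\varepsilon_n=Cr_i^2$. Hence
$$\sum_n\varepsilon_n^2\le C\sum_i(r_i^{-14}r_i^{16}+r_i^4)\le Cr_1^2,$$
which is at most $\delta'$ for small $r_1$.

The integral $\int\rho_n\,d\gamma$ does not depend on $n$, and it differs from one by at most $[\rho_n-1]\to0$. So it equals one.

Finally, $\|\rho_0-g_0\|_1=\mathbb E|Y|$. As $r_1\to0$, equations (3) and (5) show that this is $\int|f_1|\,d\gamma+o(1)$. Conditionally on $\eta$, the variable $x_1$ is Gaussian with a fixed positive variance. So this integral tends to the mean of $|\varphi|$, which exceeds $2-\delta$. ∎

## D. Proof of Theorem 4.1

Start from Proposition 4.3. Insert identity layers with suitable directions so that consecutive directions $\theta_n$ are neither parallel nor orthogonal. This at most doubles $\sum\varepsilon_n^2$.

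By taking $\delta'$ small, we can choose numbers $a_n\le1/2$ with $a_n/\varepsilon_n\to\infty$, such that both $\sum a_n^2$ and $\sup\varepsilon_n/a_n$ are as small as we like. For frequencies $\nu_n$ chosen below, define
$$W_n(z)=z+\frac{a_n}{\nu_n}\sin(\nu_n\theta_n\cdot z)\,\theta_n,\qquad L_n=W_n\circ G_n.$$
Each $L_n$ is a smooth ridge layer. Put
$$\rho_n^N=L_{n+1}^*\cdots L_N^*\rho_N\quad(n\le N),$$
$$S_{n,N}=\theta_N\cdot(G_N\circ L_{N-1}\circ\dots\circ L_{n+1})\quad(n<N).$$
Define $g_n^N$ in the same way, and write $c_n=\cos(\nu_nS_{n-1,n})$. This is a function of $\theta_n\cdot z$.

### D.1 Adding One Oscillation

For $f\in L^1$, we have
$$W_N^*f-(1+a_N\cos(\nu_N\theta_N\cdot z))f\to0\quad\text{in }L^1\text{ as }\nu_N\to\infty.$$
This is immediate for continuous compactly supported $f$, and extends by density. Pull this relation back, keeping the earlier frequencies fixed. We get
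$$\rho_n^N=\rho_n^{N-1}\big(1+a_N\cos(\nu_NS_{n,N})\big)+o(1). \tag{6}$$
The error also tends to zero in $L^2$, because all terms are bounded by some $Ce^{C|z|}$ uniformly in $\nu_N\ge1$.

The gradient of $S_{n,N}$ never vanishes. So the cosine tends weakly to zero, and its square tends weakly to $1/2$. The increment $\rho_n^N-\rho_n^{N-1}$ thus tends weakly to zero, and its squared norm tends to $\frac12a_N^2\|\rho_n^{N-1}\|_2^2$. The same statements hold for $g$.

### D.2 The Oscillation Is Invisible at Earlier Times

Let $n\le N-2$. By the chain rule, $\nabla S_{n,N}$ is a nonzero multiple of
$$A(z)+\cos(\nu_{N-1}S_{n,N-1}(z))\,B(z),$$
where $A$ and $B$ do not depend on $\nu_{N-1}$. They are linearly independent at every $z$, since $\theta_{N-1}$ and $\theta_N$ are neither parallel nor orthogonal.

For almost every pair $(z,z')$, the two values of $S_{n,N-1}$ are rationally independent. As $\nu_{N-1}$ varies, the pair of cosines is then dense in $[-1,1]^2$. The wedge product of the two displayed vectors is therefore a nonzero analytic function of $\nu_{N-1}$.

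By Fubini's theorem, for almost every $\nu_{N-1}$, the gradients are nonparallel for almost every pair $(z,z')$. In particular, they have no fixed direction on a set of positive measure. Lemma A.2 and (6) give
$$[\rho_n^N-\rho_n^{N-1}]\to0\quad\text{as }\nu_N\to\infty. \tag{7}$$

### D.3 Passing to the Limit

Choose each $\nu_N\ge\varepsilon_N^{-2}$ outside the finitely many null sets from D.2, and so large that the following hold.

First, the errors in (6), (7) and the limiting squared norms are at most $2^{-N}\min_{j\le N}\varepsilon_j^2$. The same bound holds for the inner products of each new increment with all $\rho_n^M$, $n\le M<N$. We impose the corresponding conditions for $g$.

Second,
$$\Big|\int c_N\,d\gamma\Big|\le\varepsilon_N^2,\qquad\Big|\int c_N^2\,d\gamma-\tfrac12\Big|+\Big|\int c_N^2\rho_{N-1}\,d\gamma-\tfrac12\Big|\le\varepsilon_N.$$

Third, $\|P_\theta(\rho_{N-1}c_N)\|_2\le\varepsilon_N$ whenever $|\theta\cdot\theta_N|\le0.8$. This is possible by Lemma A.2.

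These are finitely many requirements for each $N$. Since $\sum a_n^2<\infty$, the first shows that $\|\rho_n^N\|_2$ is uniformly bounded and that
$$\|\rho_n^N-\rho_n^M\|_2^2\le C\sum_{j>M}(a_j^2+2^{-j})\qquad(n\le M\le N).$$
So there are $L^2$ limits $\tilde\rho_n$, and likewise $\tilde g_n$. They are relative probability densities, and both sequences are runs for the layers $L_n$. Moreover,
$$\|\tilde\rho_n-\rho_n\|_2+\|\tilde g_n-g_n\|_2\to0, \tag{8}$$
$$[\tilde\rho_{n-1}-\rho_{n-1}(1+a_nc_n)]\le\varepsilon_n. \tag{9}$$
Our target is $p=\tilde\rho_0\gamma$. It has finite $\chi^2$ divergence from $\gamma$.

### D.4 Every Layer Is Nearly Optimal

Fix $n$, and abbreviate $a=a_n$, $\varepsilon=\varepsilon_n$, $c=c_n$ and $\rho=\rho_{n-1}$. Constants in this subsection depend only on $d$.

**Upper bound on the optimal improvement.** Put $\bar c=P_\theta(\rho c)/P_\theta\rho$, with $0/0=0$. Then $|\bar c|\le1$. By (9) and $[\rho-1]\le\varepsilon$,
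$$P_\theta\tilde\rho_{n-1}=1+a\bar c+e,\qquad\|e\|_2\le3\varepsilon.$$
Conditional Jensen gives $\int\bar c^2\,d\gamma\le\int\rho c^2\,d\gamma+\varepsilon\le\frac12+2\varepsilon$. For $x\ge-1$,
$$(1+x)\log(1+x)-x\le\tfrac12x^2+\tfrac12\min(1,|x|)^3.$$
It follows that
$$\mathcal L(P_\theta\tilde\rho_{n-1})\le a^2/4+C(a^3+a\varepsilon).$$

If $|\theta\cdot\theta_n|\le0.8$, the third requirement improves this bound to $C\varepsilon^2$. An orthonormal basis contains at most one vector with $|\theta\cdot\theta_n|>0.8$. Hence
$$\Delta(\tilde\rho_{n-1})\le a^2/4+C(a^3+a\varepsilon). \tag{10}$$

**Lower bound on the achieved improvement.** We have
$$P_{\theta_n}\tilde\rho_{n-1}=1+ac+O_{L^2}(\varepsilon),$$
$$\log J_{L_n}=\log(1+ac)+\log J_{G_n}+O_{L^2}(\varepsilon^2).$$
With $s=\theta_n\cdot z$,
$$\log J_{G_n}=\log(1+\psi_n'(s))-s\psi_n(s)-\tfrac12\psi_n(s)^2.$$
This has $L^2$ norm $O(\varepsilon)$. Its mean is $O(\varepsilon^2)$, because $\int\psi_n'\,d\gamma=\int s\psi_n\,d\gamma$. Substituting into (1) and using the second requirement gives
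$$\mathcal L(\tilde\rho_{n-1})-\mathcal L(\tilde\rho_n)\ge a^2/4-C(a^3+a\varepsilon). \tag{11}$$

By (10) and (11), layer $n$ achieves at least a fraction $1-C(a_n+\varepsilon_n/a_n)$ of the optimum. Our choice of $a_n$ makes this at least $1-\delta$ and makes it tend to one. The improvements sum to at most $\sum a_n^2\le\delta$. This proves parts 1 and 2.

### D.5 The Generated Distribution

Let $q_\infty=\tilde g_0\gamma$. Pullbacks are $L^1$ isometries, so (8) and Proposition 4.3 give
$$2\,\mathrm{TV}(q_n,q_\infty)=\|1-\tilde g_n\|_1\to0,$$
$$2\,\mathrm{TV}(p,q_\infty)=\lim_n\|\tilde\rho_n-\tilde g_n\|_1=\|\rho_0-g_0\|_1\ge2-\delta.$$
This proves part 3. ∎
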